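# SEQUENTIAL BAYESIAN INFERENCE ON A MONOTONE REGRESSION QUANTILE: EXACT COVERAGE, ADAPTIVE RATE AND MINIMAL COST

Claude

*Autonomous unpublished manuscript*

A monotone regression function $f$ is sampled in order to locate the point $\mu$ where it crosses a given level. We analyze the myopic Bayesian rule that takes each observation where the current posterior mean of $f$ equals that level. Responses are binary, or are dichotomized at the level. The prior does not depend on the sample size, and its location and scale are randomized once. The true function need only behave at $\mu$ like a power of unknown rational order $\alpha$, as every nonconstant real-analytic function does. We prove that a single posterior distribution has four properties. Its credible intervals have asymptotically exact frequentist coverage. It contracts at the rate $n^{-1/(2\alpha)}$, with no logarithmic factor. It satisfies an efficient Bernstein–von Mises theorem when $\alpha=1$. Finally, the cumulative Kullback–Leibler cost of sampling away from the target is asymptotic to $(\log n)/(2\alpha)$, and no design can lower this constant except on a null set of locations. The key fact is that, under this rule, the law of the whole infinite response sequence is absolutely continuous with respect to its law under a parametric curve.

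*Keywords and phrases:* Monotone regression, sequential design, credible set, coverage, Bernstein–von Mises theorem, stochastic approximation, merging of opinions.

## 1. Introduction.

In bioassay, dose finding and calibration, one seeks the point $\mu$ at which an increasing regression function $f$ reaches a prescribed level. Chakraborty and Ghosal [4] call this point a regression quantile. For a random design and $f'(\mu)>0$, they showed that a projection-posterior contracts at the rate $n^{-1/3}$. The limiting coverage of its credible intervals is free of nuisance parameters, but differs from the credibility. They then reached the rate $n^{-1/2}$ by sampling again from a credible interval and fitting a line, in analogy with Tang et al. [21]. That step needs $f'$ to be Hölder continuous of order at least $1/2$, and it carries no coverage statement.

Their work suggests a question. If the posterior chooses all the design points, can it be both optimally concentrated and correctly calibrated? Since Cox [6], it has been known that these two aims can conflict in nonparametric models.

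The frequentist benchmark is stochastic approximation (Robbins and Monro [17]). When $f'(\mu)>0$, the scheme of Lai and Robbins [13] is asymptotically efficient, and its cost $\sum_{i\le n}(X_i-\mu)^2$ is asymptotic to an explicit multiple of $\log n$. Lai [12] treats the optimality of logarithmic costs in linear models.

Less is known when the order $\alpha$ of the crossing is unknown. The binary search of Zhu et al. [23] adapts up to logarithmic factors. The sequential-test bisection of Yu et al. [22] has error $O((\log^3n/n)^{1/(2\alpha)})$ and conservative confidence sequences. These guarantees hold in finite samples and under weaker conditions than ours, but the limit theory in [22] is confined to a positive slope.

On the Bayesian side, Frazier et al. [8] obtained the rate $n^{-1/2+\epsilon}$ for a version of probabilistic bisection. Kujala [11] studied myopic information-based rules in correctly specified smooth parametric models.

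We consider the rule that samples where the posterior mean of $f$ equals the target. It is the rule of the continual reassessment method (O'Quigley et al. [15]), used on a continuous range. It involves no deliberate exploration, and such rules are known to be fragile. The least squares version can be inconsistent [14]. On a finite set of doses there is a general obstruction to consistency [1], and the positive results need a working model close to the truth [20]. We show that, for a large class of priors and every order $\alpha$ in a prescribed countable set, the following hold simultaneously.

1. The coverage of a credible set for $\mu$ tends to its credibility, without recalibration or inflation (Theorem 3.2).
2. If $\alpha=1$, the posterior is asymptotically normal with the efficient variance. Any Hölder exponent for $f'$ suffices (Theorem 3.3).
3. The posterior contracts at the rate $n^{-1/(2\alpha)}$ (Theorem 4.1).
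4. The cost obeys a logarithm law with constant $1/(2\alpha)$, which is optimal among all designs (Theorems 4.2 and 4.3).

To our knowledge, neither exact coverage at this rate nor the optimal cost was previously available for a crossing of unknown order, by any method.

The mechanism is as follows. On average, the rule collects a bounded amount of information at each dyadic distance from $\mu$. If the relative errors of the leading term of $f$ are square-summable over these distances, then even infinitely many observations cannot separate $f$ from a parametric curve with the same leading term. The bias behind the Cox phenomenon therefore never accumulates.

Several ingredients are borrowed. Our rule makes the responses independent under the prior predictive law, as in the feedback codes of Horstein [9] and Shayevitz and Feder [19]. We use the absolute continuity criterion of Kabanov et al. [10] and the merging argument of Blackwell and Dubins [3]. The prior mass and testing steps follow the pattern of Barron [2] and Schwartz [18]. The lower bound adapts the counting argument of Rissanen [16].

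The results have four limitations. Sampling is fully sequential. Coverage is pointwise in the true function, as it is in [4]. The leading term must have the same coefficient on both sides of $\mu$. Lastly, probabilities include the initial randomization; for $\alpha\ne1$ we do not know whether coverage is exact conditionally on it.

Section 2 specifies the model and the procedure. Section 3 deals with coverage, and Section 4 with the rate and the cost. All proofs are in Section 5.

## 2. Assumptions, prior and sampling rule.

Given the past and the design point $X_i$, the response $Y_i$ is Bernoulli with mean $f_0(X_i)$. The target level is $p\in(0,1)$. Put $v=p(1-p)$ and $\delta_0=\min(p,1-p)/2$.

*Regression function.* Fix a countable unbounded set $\mathcal A\subset(0,\infty)$, such as the positive rationals. We assume that $f_0:\mathbb R\to[0,1]$ is nondecreasing and that, for some unknown $\mu_0\in\mathbb R$, $\beta_0>0$ and $\alpha\in\mathcal A$,

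$$
\bigl|f_0(\mu_0+t)-p-\beta_0\operatorname{sgn}(t)|t|^\alpha\bigr|\le |t|^\alpha\omega(|t|)\quad\text{for all small }|t|.\tag{2.1}
$$

Here $\omega:[0,1]\to[0,\infty)$ is nondecreasing and $\int_0^1\omega(t)^2\,dt/t<\infty$.

The condition holds if the first nonvanishing derivative of $f_0$ at $\mu_0$ has order $\alpha$ and is Hölder continuous near $\mu_0$. Away from $\mu_0$, jumps and flat pieces are allowed. A function given on $[0,1]$, with $\mu_0\in(0,1)$, is extended by constants. A design point outside $[0,1]$ is then run at the nearest endpoint.

*Continuous responses.* Suppose that, as in [4], we observe $\tilde Y_i=\varphi(X_i)+e_i$ with $\varphi$ nondecreasing, and seek $\mu_0=\varphi^{-1}(y_0)$. Let the errors be i.i.d. with median zero and a density that is positive and Hölder continuous near zero. Then $Y_i=1\{\tilde Y_i>y_0\}$ follows our model with $p=1/2$. If $\varphi-y_0$ has an expansion of the form (2.1), so does $f_0-p$, with the same $\mu_0$ and $\alpha$. The error law need not be known or have moments.

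*Prior.* Let $\mathcal G$ be the set of continuous nondecreasing functions $g:\mathbb R\to[-p,1-p]$ with exactly one zero $\theta=\theta(g)$. It contains the curves

$$
g_{\alpha,\theta,\beta,\delta}(u)=\operatorname{sgn}(u-\theta)\min\{\beta|u-\theta|^\alpha,\delta\}.
$$

Let $\Pi^0$ be the law of such a curve with four independent parameters:

- the order has positive mass at every point of $\mathcal A$;
- $\theta$ and $\beta$ have positive continuous densities on $\mathbb R$ and $(0,\infty)$;
- $\delta$ is uniform on $(0,\delta_0]$.

Our prior is $\Pi=\pi_0\Pi^0+(1-\pi_0)\Pi^1$, where $0<\pi_0\le1$. The component $\Pi^1$ is any prior on $\mathcal G$, parametric or not, under which $\theta$ has no atoms. We model

$$
f(x)=p+g\bigl((x-a)/b\bigr),\qquad \mu=a+b\theta .
$$

The pair $(a,b)$ is drawn once, before the experiment, from any Lebesgue density on $\mathbb R\times(0,\infty)$, and is then treated as known. For example, it may be the center and half-length of a pilot credible interval, perturbed by an arbitrarily small continuous noise.

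In the standardized coordinate $u=(x-a)/b$, the design points are $U_i=(X_i-a)/b$. The centered true curve, its zero and its leading coefficient are

$$
h(u)=f_0(a+bu)-p,\qquad \theta_0=(\mu_0-a)/b,\qquad \beta_*=\beta_0b^\alpha .
$$

*Sampling rule and posterior distribution.* Let $\Pi_n$ be the posterior after $n$ observations, with $\Pi_0=\Pi$. Its mean $\bar g_n(u)=\int g(u)\,\Pi_n(dg)$ is continuous and nondecreasing, negative near $-\infty$ and positive near $+\infty$. We take

$$
U_{n+1}=\min\{u:\bar g_n(u)=0\}.\tag{2.2}
$$

Thus $U_{n+1}$ is a function of $Y_1,\dots,Y_n$ alone.

Put $S_i=(Y_i-p)/v$, and let $\mathbb B$ be the law of an i.i.d. Bernoulli$(p)$ sequence. The likelihood of $g$ relative to $\mathbb B$ is

$$
L_n(g)=\prod_{i\le n}\{1+g(U_i)S_i\}.
$$

By (2.2) and induction, for every response sequence,

$$
\int L_n(g)\,\Pi(dg)=1,\qquad \Pi_n(dg)=L_n(g)\,\Pi(dg).\tag{2.3}
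$$

*Notation.* For a measurable $g:\mathbb R\to[-p,1-p]$, let $P_g$ be the law of $Y=(Y_1,Y_2,\dots)$ under the rule (2.2) when the success probabilities are $p+g(U_i)$. The true probability $P_0$ draws $(a,b)$ and then $Y\sim P_h$. We write $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$, and $\|\cdot\|$ for the total variation distance. The Kullback–Leibler divergence of Bernoulli$(p+s)$ from Bernoulli$(p+t)$ is $k(s,t)$.

## 3. Credible sets for $\mu$ and their coverage.

The assumptions of Section 2 are in force throughout. The first result says that the experiment can never rule out a parametric curve having the right leading term.

**Theorem 3.1.** *For every $(a,b)$ and every $\delta\in(0,\delta_0]$, the law $P_h$ of the infinite response sequence is absolutely continuous with respect to $P_g$, where $g=g_{\alpha,\theta_0,\beta_*,\delta}$.*

By contrast, under an i.i.d. design two curves give singular laws as soon as they differ on a set of positive design probability.

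Let $I_{n,\gamma}$ be the interval between the $\gamma/2$ and $1-\gamma/2$ posterior quantiles of $\mu$.

**Theorem 3.2.** *For any Borel sets $C_n\subset\mathbb R$ determined by $Y_1,\dots,Y_n$,*

$$
P_0(\mu_0\in a+bC_n)-E_0\,\Pi_n(\mu\in a+bC_n)\to0 .
$$

*In particular, $P_0(\mu_0\in I_{n,\gamma})\to1-\gamma$ for every $\gamma\in(0,1)$.*

One-sided intervals and highest posterior density sets are also of the form $a+bC_n$. The proof does not need a limiting shape for the posterior. When the slope is positive, we can identify that shape.

**Theorem 3.3.** *Let $\alpha=1$, so that $\beta_0=f_0'(\mu_0)$, and put $\Delta_n=n^{-1/2}\sum_{i\le n}\{Y_i-f_0(X_i)\}$. Then $\Delta_n$ converges in distribution to $N(0,v)$ given any $(a,b)$, and*

$$
\bigl\|\Pi_n\bigl(\sqrt n(\mu-\mu_0)\in\cdot\bigr)-N\bigl(-\Delta_n/\beta_0,\;v/\beta_0^2\bigr)\bigr\|\to0\quad\text{in }P_0\text{-probability}.
$$

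Consequently, for $\alpha=1$, the conditional coverage of $I_{n,\gamma}$ given $(a,b)$ also tends to $1-\gamma$ in probability. The variance $v/\beta_0^2$ is that of the Robbins–Monro procedure tuned with the true slope. For continuous responses it refers to the dichotomized data; Remark 5.6 recovers the variance available from the original data.

## 4. Accelerated contraction rate and cost of sampling.

**Theorem 4.1.** *For every $M_n\to\infty$,*

$$
E_0\,\Pi_n\bigl(|\mu-\mu_0|>M_nn^{-1/(2\alpha)}\bigr)\to0 .
$$

*Hence the error of the posterior median and the length of $I_{n,\gamma}$ are $O_{P_0}(n^{-1/(2\alpha)})$.*

This rate is optimal in the local two-point sense of [23]. Indeed, $f_1=f_0+n^{-1/2}f_0(1-f_0)$ is monotone and crosses $p$ at a distance of order $n^{-1/(2\alpha)}$ from $\mu_0$. Under any design, the divergence between the laws of $n$ responses under $f_1$ and $f_0$ is at most $1/4$.

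When the observations are treatments, their deviation from the target matters as well. We measure it by the cost

$$
K_n=\sum_{i\le n}k\bigl(f_0(X_i)-p,\,0\bigr).
$$

**Theorem 4.2.** *With $P_0$-probability one, $X_n\to\mu_0$ and*

$$
\frac{K_n}{\log n}\to\frac1{2\alpha},\qquad \frac1{\log n}\sum_{i\le n}\{f_0(X_i)-p\}^2\to\frac{p(1-p)}{\alpha}.
$$

*The convergence of $X_n$ and the corresponding upper bounds hold almost surely for every fixed $(a,b)$.*

For $\alpha=1$ this is the constant of Lai and Robbins [13]. The next result shows that the constant cannot be lowered for any $\alpha$, even by an experimenter who knows the curve up to translation.

**Theorem 4.3.** *Let $f:\mathbb R\to[0,1]$ be nondecreasing, with $|f(t)-p|\ge c\min(|t|,1)^\alpha$ for some $c,\alpha>0$. Fix any sequential design, possibly randomized. Then for Lebesgue-almost every $\mu$, when the regression function is $f(\cdot-\mu)$,*

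$$
\liminf_{n\to\infty}\frac{K_n}{\log n}\ge\frac1{2\alpha}\quad\text{almost surely}.
$$

An exceptional set is unavoidable, since a design may sample forever at one point.

## 5. Proofs.

The letters $c,C$ denote positive constants that do not depend on $n$. Write

$$
h_i=h(U_i),\qquad \varepsilon_i=Y_i-p-h_i,\qquad R_n=\sum_{i\le n}h_i^2 .
$$

Pinsker's inequality and the chi-square bound give

$$
k(s,0)\ge2s^2,\qquad k(s,t)\le4(s-t)^2/v\quad(|t|\le\delta_0).\tag{5.1}
$$

For predictable $z_i$, Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give

$$
P_h\Bigl(\sup_n\sum_{i\le n}\bigl(z_i\varepsilon_i-z_i^2/8\bigr)\ge x\Bigr)\le e^{-x}.\tag{5.2}
$$

In particular, $\sum_{i\le n}z_i\varepsilon_i=O(1+\sum_{i\le n}z_i^2)$ almost surely. If $|z_i|\le1$, we also get Azuma's inequality $P_h(\sum_{i\le n}z_i\varepsilon_i\ge x)\le e^{-2x^2/n}$. These facts hold for any curve in place of $h$.

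**Lemma 5.1.** *Let $\psi=g_{\kappa,\theta,\beta,\delta}$ with $\beta\le\bar\beta$. There is $C=C(\kappa,\bar\beta)$ such that, for all $u,u'$ and all $0<\eta\le1$,*

$$
|\psi(u')-\psi(u)|\le\eta|\psi(u)|+C\eta^{-\kappa}|u-u'|^\kappa .
$$

*Proof.* Take $\theta=0$. Choose $c\le1/2$ such that $|(1+x)^\kappa-1|\le|x|/c$ for $|x|\le1/2$. If $0<|u-u'|\le c\eta|u|$, then $u$ and $u'$ have the same sign and $|u'/u|^\kappa\in[1-\eta,1+\eta]$. Truncation at $\delta$ preserves these bounds on the ratio. If $|u-u'|>c\eta|u|$, then $|u|$ and $|u'|$ are at most $2|u-u'|/(c\eta)$, and the second term suffices. $\square$

In the next two lemmas $(a,b)$ is fixed, and almost sure statements refer to $P_h$. We have

$$
\log(1+tS_i)=\Lambda(t)(Y_i-p)-k(0,t),\qquad \Lambda(t)=\log\frac{1+t/p}{1-t/(1-p)} .
$$

Both $v\Lambda(t)/t$ and $2vk(0,t)/t^2$ tend to one as $t\to0$. For $0<\eta\le1/50$, choose $\delta(\eta)\le\delta_0$ so that both lie in $[1-\eta,1+\eta]$ when $0<|t|\le\delta(\eta)$.

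**Lemma 5.2.** *Let $\psi=g_{\kappa,\theta_0,\beta,\delta}$, where $\kappa\in\mathcal A$ and $\delta\le\delta(\eta)$, and suppose that $h\psi\ge\psi^2$ everywhere. Let $N$ be the power of two with $n\le N<2n$, and put*

$$
B_N=\bigl\{g_{\kappa,\theta,\beta',\delta'}:\ |\theta-\theta_0|\le N^{-1/(2\kappa)},\ \ \beta'/\beta,\ \delta'/\delta\in[1-\eta,1]\bigr\}.
$$

*With $T_n=\sum_{i\le n}h_i\psi(U_i)$, almost surely for all large $n$,*

$$
0\ge\log\Pi_n(B_N)\ge\frac{1-21\eta}{2v}\,T_n-\frac{\log n}{2\kappa}-C\bigl(\sqrt{R_n}+\log\log n\bigr).
$$

*Proof.* Constants may depend on $\eta$ and $\psi$. Let $\bar\Lambda_i$ and $\bar k_i$ be the averages of $\Lambda(g(U_i))$ and $k(0,g(U_i))$ under $\Pi(\cdot\mid B_N)$. By (2.3) and Jensen's inequality,

$$
\log\Pi_n(B_N)\ge\log\Pi(B_N)+\sum_{i\le n}(\bar\Lambda_ih_i-\bar k_i)+\sum_{i\le n}\bar\Lambda_i\varepsilon_i .\tag{5.3}
$$

The prior mass satisfies $\Pi(B_N)\ge cN^{-1/(2\kappa)}$.

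For $g\in B_N$, Lemma 5.1 gives $|g-\psi|\le3\eta|\psi|+CN^{-1/2}$. Hence

$$
|v\bar\Lambda_i-\psi(U_i)|\le5\eta|\psi(U_i)|+CN^{-1/2},\qquad 2v\bar k_i\le(1+10\eta)\psi(U_i)^2+C/N .
$$

Now use $\psi^2\le h\psi$ and $N^{-1/2}\sum_{i\le n}|h_i|\le\sqrt{R_n}$. The first sum in (5.3) is then at least

$$
(1-20\eta)T_n/(2v)-C(\sqrt{R_n}+1).
$$

For the second sum, apply (5.2) with $z_i=-\eta v\bar\Lambda_i$ and $x=2\log\log N$. The exceptional probabilities are summable over the powers of two. Since $v^2\sum_{i\le n}\bar\Lambda_i^2\le3T_n+C$, the second sum is eventually at least $-\eta T_n/(2v)-C\log\log n$. $\square$

**Lemma 5.3.** *There is $\tau>0$ such that, almost surely, $|U_{n+1}-\theta_0|\le n^{-\tau}$ for all large $n$. Moreover, $\limsup R_n/\log n\le v/\alpha$ almost surely.*

*Proof.* For $\beta<\beta_*$, there is $t_0\le1$ such that $|h(\theta_0+t)|\ge\beta|t|^\alpha$ when $|t|\le t_0$. By monotonicity, the hypothesis $h\psi\ge\psi^2$ of Lemma 5.2 therefore holds whenever $\kappa\ge\alpha$ and $\delta\le\beta t_0^\alpha$.

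*Step 1: the order of $R_n$.* Take $\kappa=\alpha$. Then $h\psi\ge ch^2$, so $T_n\ge cR_n$. Lemma 5.2 yields $R_n=O(\log n)$.

*Step 2: localization.* Take $\kappa\in\mathcal A$ with $\kappa\ge\max(\alpha,2)$. Put $\tau=1/(10\kappa)$ and $t_n=\theta_0+n^{-\tau}$. Since $T_n\ge0$, Lemma 5.2 and Step 1 give $\Pi_n(B_N)\ge n^{-1/4-o(1)}$. For large $n$, every $g\in B_N$ satisfies $g(t_n)\ge cn^{-1/10}$. Thus

$$
\int g(t_n)^+\,\Pi_n(dg)\ge n^{-7/20-o(1)} .\tag{5.4}
$$

To bound the negative part, let $A_n=\{g\in\mathcal G:g(t_n)\le-n^{-2/5}\}$. Let $E_n$ be the event that

$$
\sum_{i\le n}1\{U_i\le t_n\}\ge\frac n2,\qquad \sum_{i\le n}(Y_i-p)1\{U_i\le t_n\}\ge-\frac{n^{3/5}}4,\qquad L_n(h)\le e^{n^{1/10}} .
$$

Almost surely $E_n$ occurs for all large $n$, for the following reasons.

- At most $R_n/h(t_n)^2=O(n^{1/5}\log n)$ of the design points exceed $t_n$.
- By Azuma's inequality and the Borel–Cantelli lemma, the second sum is eventually at least $-\sqrt{nR_n}-\sqrt{n\log n}$.
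- By (5.2), $\log L_n(h)\le v^{-1}\sum_{i\le n}h_i(h_i+\varepsilon_i)=O(\log n)$.

If $g\in A_n$, monotonicity shows that on $E_n$,

$$
\sum_{i\le n}\{Y_i-p-g(U_i)\}1\{U_i\le t_n\}\ge n^{3/5}/4 .
$$

Azuma's inequality under $P_g$ gives $P_g(E_n)\le\exp(-n^{1/5}/8)$. By (2.3) and Fubini's theorem,

$$
E_h[\Pi_n(A_n)1_{E_n}]=\int_{A_n}E_{\mathbb B}[L_n(h)L_n(g)1_{E_n}]\,\Pi(dg)\le\exp(n^{1/10}-n^{1/5}/8).
$$

By Markov's inequality and the Borel–Cantelli lemma, $\Pi_n(A_n)\le n^{-2/5}$ eventually. Therefore $\int g(t_n)^-\,\Pi_n(dg)\le2n^{-2/5}$.

Comparison with (5.4) shows that $\bar g_n(t_n)>0$, and hence $U_{n+1}<t_n$, for all large $n$. The argument on the left of $\theta_0$ is symmetric.

*Step 3: the constant.* Take $\kappa=\alpha$ and $\beta=(1-\eta)\beta_*$. Since $U_i\to\theta_0$, we have $h_i\psi(U_i)\ge(1-2\eta)h_i^2$ for all large $i$. Lemma 5.2 gives

$$
\limsup_{n\to\infty}\frac{R_n}{\log n}\le\frac{v}{\alpha(1-21\eta)(1-2\eta)} .
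$$

Let $\eta\to0$ along a sequence. $\square$

*Proof of Theorem 3.1.* Put $g_i=g(U_i)$ and $\omega_i=\omega(i^{-\tau/2})$. By (2.1) and Lemma 5.3, $P_h$-almost surely $(h_i-g_i)^2\le Ch_i^2\omega_i^2$ for all large $i$. Also $R_n\le C'\sum_{i\le n}1/i$ for all $n$, with a finite random $C'$. The $\omega_i$ are nonincreasing, so summation by parts gives

$$
\sum_ih_i^2\omega_i^2\le C'\sum_i\omega_i^2/i .
$$

The last series converges by the integral condition on $\omega$. Thus

$$
\sum_{i=1}^\infty(h_i-g_i)^2<\infty\qquad P_h\text{-almost surely}.\tag{5.5}
$$

Let $z_i=(h_i-g_i)/\{(p+g_i)(1-p-g_i)\}$, so that $|z_i|\le4|h_i-g_i|/v$. The density of $P_h$ with respect to $P_g$ on $\mathcal F_n$ is

$$
\rho_n=\prod_{i\le n}\{1+z_i(Y_i-p-g_i)\}\le\exp\Bigl(\sum_{i\le n}z_i(h_i-g_i)+\sum_{i\le n}z_i\varepsilon_i\Bigr).
$$

By (5.2) and (5.5), $\rho_\infty=\limsup\rho_n$ is finite $P_h$-almost surely. The Lebesgue decomposition along a filtration [7, Section 4.3] states that

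$$
P_h(A)=\int_A\rho_\infty\,dP_g+P_h(A\cap\{\rho_\infty=\infty\}).
$$

The second term vanishes. $\square$

For a probability measure $\nu$ on $\mathcal G$, define $Q_\nu(dg,dy)=\nu(dg)P_g(dy)$. The design is always the one computed from $\Pi$. Put $Q=Q_\Pi$. By (2.3), the law of $Y$ under $Q$ is $\mathbb B$.

**Lemma 5.4.** *If $Q'$ is a probability law of $(g,Y)$ with $Q'\ll Q$, then*

$$
E_{Q'}\bigl\|Q'(\theta\in\cdot\mid\mathcal F_n)-\Pi_n(\theta\in\cdot)\bigr\|\to0 .
$$

*Proof.* We first show that $\theta$ is $Q$-almost surely a function of $Y$. Fix $t$. The bounded $Q$-martingale $\Pi_n(\theta\le t)$ has increments $S_{n+1}D_n$, where by (2.2)

$$
D_n=\int_{\theta\le t}g(U_{n+1})\,\Pi_n(dg)=-\int_{\theta>t}g(U_{n+1})\,\Pi_n(dg).
$$

The martingale converges and $|S_{n+1}|\ge1$, so $D_n\to0$. If $U_{n+1}\ge t$, the first expression is at least $\int g(t)^+d\Pi_n$. If $U_{n+1}<t$, the second is at least $\int g(t)^-d\Pi_n$. By martingale convergence,

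$$
\min\bigl\{E_Q[g(t)^+\mid Y],\ E_Q[g(t)^-\mid Y]\bigr\}=0\quad\text{almost surely}.
$$

Each $g$ has a single zero. Hence, almost surely, for every rational $t$ one of $Q(\theta<t\mid Y)$ and $Q(\theta>t\mid Y)$ vanishes. The conditional law of $\theta$ given $Y$ is therefore a point mass.

It follows that the density $Z$ of $Q'$ with respect to $Q$ on $\sigma(\theta,Y)$ may be taken to be a function of $Y$. Then $Z_n=E_Q[Z\mid\mathcal F_n]$ converges to $Z$ in $L^1(Q)$. Under the measure $Z_n\,dQ$, the vector $(Y_1,\dots,Y_n)$ has the same law as under $Q'$, and the conditional law of $\theta$ given this vector is $\Pi_n(\theta\in\cdot)$. So the expectation in the lemma is at most $E_Q|Z-Z_n|$. $\square$

Enlarge the space carrying $P_0$ by an independent variable $\delta$, uniform on $[\delta_0/2,\delta_0]$, and put $G=g_{\alpha,\theta_0,\beta_*,\delta}$. The map $(a,b)\mapsto(\theta_0,\beta_*)$ is a diffeomorphism, so $(\theta_0,\beta_*,\delta)$ has a Lebesgue density. Theorem 3.1 and Fubini's theorem give the following transfer principle.

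**(T)** *If $\nu$ dominates the law of $G$ restricted to a set $A$, then $Q_\nu$ dominates the $P_0$-law of $(G,Y)$ restricted to $\{G\in A\}$. In particular, tightness and convergence in probability pass from $Q_\nu$ to $P_0$ on that event.*

*Proof of Theorem 3.2.* By (T) with $\nu=\Pi$, the $P_0$-law $Q'$ of $(G,Y)$ satisfies $Q'\ll Q$. The event $\mu_0\in a+bC_n$ is the event $\theta(G)\in C_n$. Its probability is $E_{Q'}Q'(\theta\in C_n\mid\mathcal F_n)$, and Lemma 5.4 gives the first assertion. The posterior of $\theta$ has no atoms, so $I_{n,\gamma}$ has posterior probability exactly $1-\gamma$. $\square$

The rate needs a bound on the cost of each dyadic block of time. For $m\ge2$, let $\nu_m$ be the law of $g_{\alpha,\theta,\beta,\delta}$ when $(\theta,\beta,\delta)$ is uniform on $[-m,m]\times[1/m,m]\times[\delta_0/2,\delta_0]$.

**Lemma 5.5.** *Let $d_i=E_{Q_{\nu_m}}\min(|U_i-\theta|,1)^{2\alpha}$. Then $\sup_n\sum_{n/2<i\le n}d_i<\infty$.*

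*Proof.* All expectations and information quantities refer to $Q_{\nu_m}$; see [5] for their standard properties. Write $Y^n=(Y_1,\dots,Y_n)$. Let $I_n$ be the mutual information between $\theta$ and $Y^n$, and put

$$
H_n=E\log\frac{Q_{\nu_m}(Y^n\mid\theta)}{\mathbb B(Y^n)},\qquad H_0=0 .
$$

The difference $H_n-I_n$ is the divergence of the law of $Y^n$ from $\mathbb B$. Since $\nu_m\le C\Pi$, that law is at most $C\mathbb B$ by (2.3). Hence

$$
I_n\le H_n\le I_n+C.\tag{5.6}
$$

By the chain rule, $H_i-H_{i-1}=E\,k(\tilde g_i,0)$, where $\tilde g_i=E[g(U_i)\mid\theta,\mathcal F_{i-1}]$. Given $\theta$ and $\mathcal F_{i-1}$, the sign of $g(U_i)$ is fixed, and its size is within constant factors of $\min(|U_i-\theta|,1)^\alpha$. So (5.1) gives

$$
cd_i\le H_i-H_{i-1}\le Cd_i.\tag{5.7}
$$

*Lower bound on $H_n$.* Apply the inequality $\mathrm{KL}(P,P')\ge E_PF-\log E_{P'}e^F$ to the joint law of $(\theta,Y^n)$ and the product of its marginals, with $F=-\lambda\min(|U_{n+1}-\theta|,1)^{2\alpha}$. For $\lambda\ge1$ this gives

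$$
I_n\ge-\lambda d_{n+1}-\log\sup_u\frac1{2m}\int_{-m}^me^{-\lambda\min(|u-t|,1)^{2\alpha}}dt\ge-\lambda d_{n+1}+\frac{\log\lambda}{2\alpha}-C .
$$

We have $0<d_{n+1}\le1$, because $U_{n+1}$ takes finitely many values and $\theta$ has a density. Taking $\lambda=1/d_{n+1}$ and using (5.6) and (5.7), we get $H_{n+1}-H_n\ge ce^{-2\alpha H_n}$. Since $e^x\ge1+x$, it follows that $e^{2\alpha H_{n+1}}\ge e^{2\alpha H_n}+2\alpha c$. Therefore

$$
H_n\ge\frac{\log(n+1)}{2\alpha}-C\qquad(n\ge0).\tag{5.8}
$$

*Upper bound on $H_n$.* Let $\theta'$ be $\theta$ rounded to the nearest multiple of $n^{-1/(2\alpha)}$, and put $g'=g_{\alpha,\theta',\beta,\delta}$. The entropy of $\theta'$ is at most $(\log n)/(2\alpha)+C$. Since $\theta$ is independent of $(\beta,\delta)$,

$$
I_n\le I(\theta;Y^n\mid\beta,\delta)\le\frac{\log n}{2\alpha}+C+I(\theta;Y^n\mid\theta',\beta,\delta).
$$

The last term is at most the mean divergence of $P_g$ from $P_{g'}$ on $\mathcal F_n$. By the chain rule, this equals $\sum_{i\le n}E\,k(g(U_i),g'(U_i))$.

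Put $w_i=(i/n)^{1/(2\alpha)}$ and fix $\eta\in(0,1]$. Lemma 5.1, with $\eta\sqrt{w_i}$ in place of $\eta$, and (5.1) give

$$
E\,k(g(U_i),g'(U_i))\le C\eta^2w_id_i+C\eta^{-2\alpha}(ni)^{-1/2},
$$

where $C$ does not depend on $\eta$. Set $J_n=H_n-(\log n)/(2\alpha)$. By (5.6) and (5.7),

$$
J_n\le C\eta^{-2\alpha}+C\eta^2\sum_{i\le n}w_i(H_i-H_{i-1}).\tag{5.9}
$$

Summation by parts and (5.8) give

$$
\begin{aligned}
\sum_{i\le n}w_i(H_i-H_{i-1})&=\sum_{i\le n}(w_i-w_{i-1})(H_n-H_{i-1})\\
&\le\sum_{i\le n}(w_i-w_{i-1})(J_n+C-\log w_i)\le J_n+C+1 .
\end{aligned}
$$

The last step uses $\int_0^1(-\log w)\,dw=1$. Choosing $\eta$ so that $C\eta^2\le1/2$ in (5.9), we conclude that $\sup_nJ_n<\infty$.

Together with (5.8), this bounds $H_n-H_{\lfloor n/2\rfloor}$ uniformly in $n$. The lemma follows from (5.7). $\square$

*Proof of Theorem 4.1.* Put $r_n=n^{-1/(2\alpha)}$. By Lemma 5.5, there are nonrandom indices $i_n\le n$ with $d_{i_n}\le C/n$. Hence $(U_{i_n}-\theta)/r_n$ is tight under $Q_{\nu_m}$.

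Draw $\theta^*$ from $Q_{\nu_m}(\theta\in\cdot\mid\mathcal F_n)$, independently of $\theta$ given $\mathcal F_n$. The pairs $(\theta^*,U_{i_n})$ and $(\theta,U_{i_n})$ have the same law, so $(\theta^*-\theta)/r_n$ is tight. By Lemma 5.4 with $Q'=Q_{\nu_m}$, the same is true when $\theta^*$ is drawn from $\Pi_n$. Thus

$$
\Pi_n\bigl(g^*:|\theta(g^*)-\theta|>\sqrt{M_n}\,r_n\bigr)\to0\quad\text{in }Q_{\nu_m}\text{-probability}.
$$

By (T), this holds under $P_0$, with $\theta=\theta_0$, on the event $\{|\theta_0|\le m,\ 1/m\le\beta_*\le m\}$. These events increase to the whole space as $m\to\infty$. Finally, $\mu-\mu_0=b\{\theta(g^*)-\theta_0\}$ and $P_0(b\le\sqrt{M_n})\to1$. $\square$

*Proof of Theorem 3.3.* The variables $\varepsilon_i$ are bounded martingale differences, and their conditional variances tend to $v$ by Lemma 5.3. The martingale central limit theorem gives the first assertion.

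Put $x_i=U_i-\theta_0$ and $\xi_n=n^{-1/2}\sum_{i\le n}x_i$. By Lemma 5.3 and (5.5), almost surely

$$
x_i\to0,\qquad\sum_{i\le n}x_i^2=O(\log n),\qquad\sum_{i=1}^\infty(h_i-\beta_*x_i)^2<\infty.\tag{5.10}
$$

Lemma 5.5 and the Cauchy–Schwarz inequality on dyadic blocks give $\sum_{i\le n}d_i^{1/2}\le C\sqrt n$. So $n^{-1/2}\sum_{i\le n}\min(|x_i|,1)$ is tight under each $Q_{\nu_m}$, and by (T) under $P_0$. As $x_i\to0$, the sequence $\xi_n$ is tight under $P_0$.

*Reduction to a narrow range of slopes.* Fix $\eta\in(0,1)$. For $j\in\mathbb Z$, let $\Pi^{(j)}$ be $\Pi^0$ conditioned on order one, on $\delta\ge\delta_0/2$ and on $(1+\eta)^j\le\beta<(1+\eta)^{j+1}$. By Lemma 5.4, the posteriors of $\theta$ under $\Pi^{(j)}$ and under $\Pi$ merge in total variation, in $Q_{\Pi^{(j)}}$-probability. By (T), they also merge under $P_0$ on the event that $\beta_*$ lies in the $j$th range. We may therefore use the prior $\Pi^{(j)}$ for that random $j$. Under it, $|\beta/\beta_*-1|\le\eta$.

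*Expansion of the likelihood.* Fix $M$. For $|s|\le M$, put

$$
\ell_n(s)=\log L_n(g_{1,\theta_0+s/\sqrt n,\beta,\delta}).
$$

Since $x_i\to0$, for large $n$ the truncation at $\delta$ affects only a fixed finite set of indices. These contribute $o(1)$ to $\ell_n(s)-\ell_n(0)$. With $t=s/\sqrt n$, every other index contributes

$$
-\int_0^t\frac{\beta S_i\,du}{1+\beta(x_i-u)S_i}=-\beta tS_i+\beta^2S_i^2(x_it-t^2/2)+O\bigl(|t|(x_i^2+t^2)\bigr).
$$

We have $S_i^2=\{1+(1-2p)S_i\}/v$. Also, almost surely, $n^{-1}\sum_{i\le n}S_i\to0$, and by (5.2) and (5.10),

$$
\sum_{i\le n}x_iS_i=O(\log n),\qquad \frac1{\sqrt n}\sum_{i\le n}S_i=\frac{\Delta_n+\beta_*\xi_n}{v}+o(1).
$$

Consequently, uniformly over $|s|\le M$ and the support of $(\beta,\delta)$,

$$
\ell_n(s)-\ell_n(0)=\frac{-\beta s\Delta_n+\beta(\beta-\beta_*)s\xi_n-\beta^2s^2/2}{v}+o(1).
$$

This differs from $-(\beta_*s\Delta_n+\beta_*^2s^2/2)/v$ by at most $\eta W_n+o(1)$, where

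$$
W_n=C_M(\beta_*+\beta_*^2)(1+|\Delta_n|+|\xi_n|)
$$

is tight and does not depend on $\eta$.

*Conclusion.* Under $\Pi^{(j)}$, the parameter $\theta$ is independent of $(\beta,\delta)$ and has a positive continuous density. Integrate out $(\beta,\delta)$. After conditioning both on $[-M,M]$, the posterior density of $s$ and the $N(-\Delta_n/\beta_*,v/\beta_*^2)$ density have a log-ratio bounded in absolute value by $2\eta W_n+o(1)$.

Let $n\to\infty$, then $\eta\to0$, then $M\to\infty$. The mass outside $[-M,M]$ is controlled by Theorem 4.1 and the tightness of $\Delta_n$. The result follows because $\sqrt n(\mu-\mu_0)=bs$ and $\beta_*=b\beta_0$. $\square$

*Proof of Theorem 4.3.* Let $P^\mu$ be the law of the experiment under $f(\cdot-\mu)$. Let $L_n^\mu$ be its likelihood ratio with respect to the law $P^*$ of the same design run with i.i.d. Bernoulli$(p)$ responses.

Under $P^\mu$, the process $\log L_n^\mu-K_n$ is a martingale. Its predictable variation is at most $CK_n$, by (5.1) and the bound

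$$
(p+s)\log^2\Bigl(1+\frac sp\Bigr)+(1-p-s)\log^2\Bigl(1-\frac s{1-p}\Bigr)\le Cs^2,\qquad -p\le s\le1-p .
$$

The strong law for martingales therefore gives

$$
\log L_n^\mu=(1+o(1))K_n+O(1)\qquad P^\mu\text{-almost surely}.\tag{5.11}
$$

Fix $0<c_1<c_2<1/(2\alpha)$, and let

$$
E_n^\mu=\{K_n\le c_1\log n,\ L_n^\mu\le n^{c_2}\}.
$$

Let $\hat X_n$ be a median of $X_1,\dots,X_n$. At least $n/2$ design points are as far from $\mu$ as $\hat X_n$ is. By (5.1), for $n$ beyond a threshold not depending on $\mu$, the event $E_n^\mu$ thus implies

$$
|\hat X_n-\mu|\le s_n:=C(\log n/n)^{1/(2\alpha)} .
$$

Changing measure and integrating over $\mu$, we obtain

$$
\int P^\mu(E_n^\mu)\,d\mu\le n^{c_2}\int P^*(|\hat X_n-\mu|\le s_n)\,d\mu=2s_nn^{c_2}.
$$

This is summable over the powers of two. So for almost every $\mu$, only finitely many of the events $E^\mu_{2^j}$ occur, $P^\mu$-almost surely.

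By (5.11), for large $n$ the first inequality defining $E_n^\mu$ implies the second. Hence $K_{2^j}>c_1\log2^j$ eventually. Since $K_n$ is nondecreasing, $\liminf K_n/\log n\ge c_1$. Let $c_1$ increase to $1/(2\alpha)$ along a sequence. $\square$

*Proof of Theorem 4.2.* Lemma 5.3 gives $X_n\to\mu_0$, and so $h_i\to0$. Since $k(s,0)\sim s^2/(2v)$ as $s\to0$, we have $K_n=(1+o(1))R_n/(2v)+O(1)$. The upper bounds now follow from Lemma 5.3.

For the lower bounds, fix $b$. The standardized design does not depend on $a$, and $p+h(u)=f_0(\mu_0+b(u-\theta_0))$ is a translate of a fixed curve. Theorem 4.3 applies for almost every $\theta_0$, hence for almost every $a$. Since $(a,b)$ has a density, the lower bounds hold $P_0$-almost surely. $\square$

**Remark 5.6.** In the model with continuous responses, suppose that $\alpha=1$ and that the errors also have mean zero and variance $\sigma^2<\infty$. Fit a line by least squares to the pairs $(X_i,\tilde Y_i)$. Let $\hat\beta$ be its slope and $\hat\mu$ the point where it equals $y_0$. Then $\sqrt n(\hat\mu-\mu_0)$ converges in distribution to $N(0,\sigma^2/\varphi'(\mu_0)^2)$.

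To see this, put $x_i=X_i-\mu_0$, $\xi_n=n^{-1/2}\sum_{i\le n}x_i$ and $q_i=\varphi(X_i)-y_0-\varphi'(\mu_0)x_i$. The sequence $\xi_n$ is tight, as shown above. The argument for (5.5) gives $\sum q_i^2<\infty$, and Theorem 4.2 gives $\sum x_i^2=\infty$. By the strong law for martingales, $\sum_{i\le n}x_ie_i=o(\sum_{i\le n}x_i^2)$. Together these facts give $\hat\beta\to\varphi'(\mu_0)$ in probability. The claim follows from the identity

$$
\sqrt n(\hat\mu-\mu_0)=\xi_n\Bigl(1-\frac{\varphi'(\mu_0)}{\hat\beta}\Bigr)-\frac1{\hat\beta\sqrt n}\sum_{i\le n}(e_i+q_i).
$$
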